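# Sharp square-root efficiency of a Morley error estimator for optimal control of the von Kármán equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how efficient the Morley error estimator of Chowdhury, Dond, Nataraj and Shylaja for distributed control of the von Kármán equations is. Let $\mathsf E$ be the error plus the data oscillations of degree two. On every shape-regular triangulation with $\mathsf E\le1$, the estimator is at most $C\mathsf E^{1/2}$. One fixed control problem shows that the exponent $1/2$ cannot be increased, even under newest vertex bisection. The same bound holds for the variant with edge averages, whose efficiency was left open. For this variant, shape-regular meshes built from orthogonal circle patterns show that $1/2$ is again optimal, and bisection meshes exclude every exponent above $3/4$. Hence neither estimator is efficient in the usual sense.

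**Keywords:** von Kármán equations, distributed control, Morley FEM, *a posteriori* estimates, efficiency, lower bounds, circle patterns

## 1 Introduction

### Problem formulation

Let $\omega\subset\Omega\subset\mathbb R^2$ be bounded polygonal Lipschitz domains. Given $f\in L^2(\Omega)$, $\Psi_d\in L^2(\Omega)^2$ and $\alpha>0$, the control problem minimises

$$\mathcal J(\Psi,u)=\tfrac12\|\Psi-\Psi_d\|^2+\tfrac\alpha2\|u\|_{L^2(\omega)}^2$$

over $u\in U_{ad}=\{u\in L^2(\omega):u_a\le u\le u_b\}$ and $\Psi=(\psi_1,\psi_2)\in H^2_0(\Omega)^2$ with

$$\Delta^2\psi_1=[\psi_1,\psi_2]+f+\mathcal Cu,\qquad \Delta^2\psi_2=-\tfrac12[\psi_1,\psi_1]=-\det D^2\psi_1 .$$

Here $[v,w]=\operatorname{cof}D^2v:D^2w$, and $\mathcal C$ is the extension by zero.

### Motivation

The **Morley discretisation** of this problem has a reliable estimator $\eta$ [1, Theorem 4.1]. Besides residuals, $\eta$ contains terms $\|D^2\psi_{M,i}(1-\Pi_0)\theta_{M,j}\|$ that come from the adjoint equations. The efficiency estimate [1, Theorem 5.1] bounds $\eta$ by the error, the oscillations and three further quantities. One of them is $\|(1-\Pi_0)\Theta\|_\infty$ for the exact adjoint $\Theta$, which is not of higher order. Remark 4.1(b) of [1] proposes edge averages in place of the projection terms and leaves their efficiency open.

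**Efficient estimators** for related problems have been obtained by changing the scheme, with a smoother [3] or with nodal interpolation [6] in the nonlinearity. The difficulty with the adjoint equations of [1] is recalled in [6]. These works do not bound the error of the original scheme from below in terms of $\eta$.

The **examples** in this article use two earlier ideas. Carstensen and Nataraj [5, Section 6.3] observe that a mesh-dependent load $G=\operatorname{sym}\operatorname{Curl}z$ can produce no Morley error although $(1-\Pi_0)G\neq0$. Here the field is affine and the mesh is fitted to it. This is done with orthogonal circle patterns, which go back to Thurston [12] (see also [10]) and appear in graded mesh generation in [8].

### Contributions

Let $\mathsf E$ be the error plus the oscillations of degree two, and let $N$ be the number of triangles.

- On all shape-regular triangulations with $\mathsf E\le1$, both estimators are $\lesssim\mathsf E^{1/2}$, without further terms. If the state is nonzero, they are also $\lesssim N^{1/4}\mathsf E$.
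- The exponents $1/2$ and $1/4$ are optimal for both estimators on shape-regular meshes, and for $\eta$ also on bisection meshes.
- On bisection meshes, and even with the larger oscillations of degree zero used in [1], every exponent above $3/4$ fails for both estimators. So the additional terms in [1, Theorem 5.1] cannot all be dropped, and the question on averages has a negative answer.

### Organisation

Section 2 collects the formulations and auxiliary results. Section 3 proves the square-root bound, and Section 4 constructs the examples. The Appendix proves a lemma used to build the exact solution.

### Notations

The $L^2(\Omega)$ product and norm are $(\cdot,\cdot)$ and $\|\cdot\|$. Triangulations $\mathcal T$ are conforming, resolve $\omega$ and have angles bounded below. A triangle $K$ has diameter $h_K$ and centroid $x_K$, and $h|_K=h_K$. Derivatives of discrete functions are piecewise. The $L^2$ projection onto piecewise polynomials of degree $k$ is $\Pi_k$, and $\operatorname{osc}_k(f)=\|h^2(1-\Pi_k)f\|$.

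An edge $E$ has length $h_E$, tangent $\tau$ and normal $\nu$. The jump $[\cdot]_E$ and the average $\{\cdot\}_E$ equal the trace on $\partial\Omega$. Constants in $\lesssim$ and $\approx$ may depend on $\Omega$, $\alpha$, the angle bound and the exact solution.

## 2 Weak and Finite Element Formulations

### 2.1 Optimality systems

Let $V=H^2_0(\Omega)$. For a state $\Psi$ and an adjoint $\Theta=(\theta_1,\theta_2)$, set

$$\sigma_1=\theta_1\operatorname{cof}D^2\psi_2-\theta_2\operatorname{cof}D^2\psi_1,\qquad \sigma_2=\theta_1\operatorname{cof}D^2\psi_1 .$$

Note that $\operatorname{div}\operatorname{div}(\theta\operatorname{cof}D^2\psi)=[\psi,\theta]$. The optimality system of [1] seeks $(\Psi,\Theta,u)\in V^2\times V^2\times U_{ad}$ such that, for all $\varphi\in V$, $v\in U_{ad}$ and $i=1,2$,

$$\begin{aligned}
&(D^2\psi_1,D^2\varphi)=([\psi_1,\psi_2]+f+\mathcal Cu,\varphi),&&(D^2\psi_2,D^2\varphi)=-(\det D^2\psi_1,\varphi),\\
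&(D^2\theta_i-\sigma_i,D^2\varphi)=(\psi_i-\psi_{d,i},\varphi),&&(\theta_1+\alpha u,v-u)_{L^2(\omega)}\ge0 .
\end{aligned}\tag{2.1}$$

The components of $\Psi$ and $\Theta$ lie in $H^s(\Omega)$ for some $s>5/2$ [1, 2], hence in $W^{2,4}(\Omega)\subset W^{1,\infty}(\Omega)$.

The Morley space $V_M$ consists of the piecewise quadratics whose values at vertices and gradients at edge midpoints are continuous and vanish on $\partial\Omega$. A *discrete solution* $(\Psi_M,\Theta_M,u_h)$ solves (2.1) with $V_M$ in place of $V$ and with piecewise constant controls. Its fields $\sigma_i$ are written $\sigma_{M,i}$. Define

$$e=\|D^2(\Psi-\Psi_M)\|+\|D^2(\Theta-\Theta_M)\|+\|u-u_h\|_{L^2(\omega)},$$

$$\mathsf E_k=e+\operatorname{osc}_k(f)+\operatorname{osc}_k(\Psi_d),\qquad \mathsf E=\mathsf E_2\le\mathsf E_0 .$$

### 2.2 Estimators

Let $v$ run through $\psi_1,\psi_2,\theta_1,\theta_2$, with discrete counterpart $v_M$ and volume residual $R_v$ given by

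$$R_{\psi_1}=f+\mathcal Cu_h+[\psi_{M,1},\psi_{M,2}],\quad R_{\psi_2}=-\det D^2\psi_{M,1},\quad R_{\theta_i}=\psi_{M,i}-\psi_{d,i}+\operatorname{div}\operatorname{div}\sigma_{M,i}.$$

Let $\tilde u_h$ be the projection of $-\theta_{M,1}/\alpha$ onto $[u_a,u_b]$, and set

$$\eta_{\rm res}^2=\sum_v\Big(\|h^2R_v\|^2+\sum_{E\not\subset\partial\Omega}h_E\|[D^2v_M]_E\tau\|^2_{L^2(E)}\Big)+\|\tilde u_h-u_h\|^2_{L^2(\omega)},$$

$$\mu^2=\sum_{(i,j)\ne(2,2)}\|D^2\psi_{M,i}\,(1-\Pi_0)\theta_{M,j}\|^2 .$$

Up to a factor in $R_{\psi_2}$, the estimator of [1] is $\eta=(\eta_{\rm res}^2+\mu^2)^{1/2}$.

The averages are not displayed in [1]. The integration by parts proposed there, applied to $(\sigma_{M,i},D^2(\varphi-I_M\varphi))$ with the Morley interpolation $I_M$, produces

$$\mu_{\rm av}^2=\sum_{i=1}^2\sum_Eh_E^3\Big(\|\{\operatorname{div}\sigma_{M,i}\}_E\cdot\nu\|_{L^2(E)}^2+\|\partial_\tau\{\sigma_{M,i}\}_E\,\nu\|_{L^2(E)}^2\Big).$$

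Set $\eta_{\rm av}=(\eta_{\rm res}^2+\mu_{\rm av}^2)^{1/2}$. Inverse estimates give

$$\mu_{\rm av}\lesssim\|(1-\Pi_0)\sigma_{M,1}\|+\|(1-\Pi_0)\sigma_{M,2}\|\lesssim\mu .\tag{2.2}$$

### 2.3 Auxiliary results

**Lemma 2.1** (*Morley functions* [1, 4, 9]).

(a) $D^2I_M=\Pi_0D^2$ on $V$, and $\|\nabla I_Mv\|_\infty\lesssim\|\nabla v\|_\infty$. Also $\int_\Omega D^2v_M\,dx=0$ for $v_M\in V_M$.

(b) $\|v\|_\infty+\|\nabla v\|\lesssim\|D^2v\|$ for $v\in V+V_M$.

(c) There is $J:V_M\to V$ with $\Pi_0D^2Jv_M=D^2v_M$ and $\|h^{-2}(1-J)v_M\|+\|D^2Jv_M\|\lesssim\|D^2v_M\|$.

(d) $\sum_Eh_E^2|[D^2v_M]_E\tau|^2\lesssim\min_{v\in V}\|D^2(v-v_M)\|^2$, with boundary edges included.

For a symmetric matrix field $\sigma$ with $\sigma$ and $\operatorname{div}\operatorname{div}\sigma$ in $L^2$, define

$$\ell(\sigma;\varphi)=(\sigma,D^2\varphi)-(\operatorname{div}\operatorname{div}\sigma,\varphi),\qquad\varphi\in V+V_M .$$

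**Lemma 2.2** (*Consistency*). If $\zeta\in L^2$ satisfies $\operatorname{div}\operatorname{div}\zeta=0$, then every $\varphi\in V_M$ satisfies

$$|\ell(\sigma;\varphi)|\lesssim\big(\|(1-\Pi_0)\sigma-\zeta\|+\|h^2\operatorname{div}\operatorname{div}\sigma\|\big)\|D^2\varphi\| .$$

*Proof.* Since $\ell(\sigma;J\varphi)=0=(\zeta,D^2J\varphi)$,

$$\ell(\sigma;\varphi)=-((1-\Pi_0)\sigma-\zeta,D^2J\varphi)-(\operatorname{div}\operatorname{div}\sigma,(1-J)\varphi).$$

Lemma 2.1(c) concludes the proof. ∎

**Lemma 2.3** (*Efficiency of the residuals*). If $\mathsf E\le1$, then $\eta_{\rm res}\lesssim\mathsf E$ and $\sum_v\sum_{E\not\subset\partial\Omega}h_E^2|[D^2v_M]_E|^2\lesssim\mathsf E^2$.

*Proof.* This is the bubble function argument [13]. Write $\Delta^2v=R_v+r_v$. The bracket is bilinear and the discrete Hessians are bounded in $L^2$, so $\sum_K\|r_v\|_{L^1(K)}^2\lesssim e^2$. Testing with $\Pi_2R_v$ times the squared cubic bubble gives

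$$h_K^2\|R_v\|_{L^2(K)}\lesssim\|D^2(v-v_M)\|_{L^2(K)}+h_K\|r_v\|_{L^1(K)}+h_K^2\|(1-\Pi_2)R_v\|_{L^2(K)} .$$

For $E=K\cap K'$, test with a smooth $w$ supported inside $K\cup K'$ with $\int_E\partial_\nu w=h_E$, $|w|\lesssim h_E$ and $\|D^2w\|\lesssim1$. This gives

$$h_E|[\partial_{\nu\nu}v_M]_E|\lesssim\|D^2(v-v_M)\|_{L^2(K\cup K')}+h_E\|\Delta^2v\|_{L^1(K\cup K')} .$$

Lemma 2.1(d) bounds the tangential jumps. Finally, $\|\tilde u_h-u\|_{L^2(\omega)}\le\alpha^{-1}\|\theta_1-\theta_{M,1}\|$. ∎

## 3 Efficiency

The main result is stated first and proved at the end of the section. It needs no smallness of the data or of the mesh size.

**Theorem 3.1 (Square-root efficiency).** Let $(\Psi,\Theta,u)$ solve (2.1). Every discrete solution with $\mathsf E\le1$ on a shape-regular triangulation satisfies

$$\eta+\eta_{\rm av}\lesssim\mathsf E^{1/2}.$$

If $\Psi\ne0$, it also satisfies $\eta+\eta_{\rm av}\lesssim N^{1/4}\,\mathsf E$.

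The idea is as follows. Where $\mu$ is not controlled locally, the discrete adjoint equations force the mesh to be almost a lattice of parallelograms. A row of this lattice cannot reach $\partial\Omega$ unless it collects enough error on the way.

### 3.1 Local equations

Assume $\mathsf E\le1$. Let $\Omega_0(K)=K$, and let $\Omega_{n+1}(K)$ be the union of the triangles that meet $\Omega_n(K)$. On $K$, write

$$A_i=D^2\psi_{M,i},\quad H_j=D^2\theta_{M,j},\quad g_j=\nabla\theta_{M,j}(x_K),\quad G_j=|g_j|+h_K|H_j|,$$

and $\Xi_K=1+|A_1|+|A_2|+|H_1|+|H_2|$. Then

$$\mu^2\lesssim M_{11}+M_{12}+M_{21},\qquad M_{ij}:=\sum_Kh_K^4|A_i|^2G_j^2 .\tag{3.1}$$

Let $\rho_K$ be the minimum of $1$ and the sum of the following quantities, taken over all four $v$:

- $h_T\|R_v\|_{L^2(T)}$ for the triangles $T\subset\Omega_3(K)$;
- $|[D^2v_M]_E|$ for the interior edges and $|D^2v_M\tau|$ for the boundary edges in $\Omega_3(K)$;
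- $\|\nabla(I_M\Theta-\Theta_M)\|_{L^\infty(K)}$.

Lemmas 2.1 and 2.3 and an inverse estimate show $\|\rho\|\lesssim\mathsf E$. Since $\rho\le1$ and $\Psi,\Theta\in W^{2,4}$,

$$\sum_Kh_K^2\rho_K\Xi_K^2\lesssim\int_\Omega\rho\,(1+|D^2\Psi|^2+|D^2\Theta|^2)\,dx+e^2\lesssim\mathsf E .\tag{3.2}$$

Inverse estimates and Lemma 2.1(a),(b) give

$$h_K\Xi_K+h_KG_j\lesssim1,\qquad\text{and}\qquad G_j\lesssim1\ \text{ if }\rho_K<1 .\tag{3.3}$$

A superscript $K$ denotes the polynomial extension from $K$. If $\rho_K<1$, the continuity conditions in $V_M$ imply

$$|D^k(v_M-v_M^K)|\lesssim h_K^{2-k}\rho_K\quad\text{on }\Omega_3(K),\quad k=0,1,2 .\tag{3.4}$$

Call $K$ *inner* if $\Omega_2(K)\cap\partial\Omega=\emptyset$. Gradients vanish at the midpoints of boundary edges, so

$$|g_j|\lesssim h_K(|H_j|+\rho_K)\quad\text{if $\rho_K<1$ and $K$ is not inner.}\tag{3.5}$$

For inner $K$, set $\mathcal D_K(\sigma)=\max_\varphi|\ell(\sigma;\varphi)|$. The maximum runs over the Morley basis functions of the vertices and edges that meet $\Omega_2(K)$, scaled to $\|D^2\varphi\|_{L^1}=1$. These functions satisfy $\|\varphi\|_\infty\lesssim1$. The functional $\ell$ vanishes for constant $\sigma$. Hence, for a quadratic $q$ and a symmetric matrix $B$,

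$$\mathcal D_K(q\operatorname{cof}B)\lesssim|B|\big(h_K|\nabla q(x_K)|+h_K^2|D^2q|\big).\tag{3.6}$$

The basis function $\varphi_F$ of an edge $F=K\cap K'$ equals $2|K|\lambda(\lambda-1)/h_F$ on $K$, where $\lambda$ is the barycentric coordinate of the opposite vertex. On $K'$ it has the same form with the opposite sign. With $\bar q_K$ the mean of $q$ on $K$, integration gives

$$\frac{\ell(q\operatorname{cof}B;\varphi_F)}{h_F}=(\tau^{\!\top}\!B\tau)(\bar q_K-\bar q_{K'})+(\operatorname{cof}B:D^2q)\,\frac{|K|^2-|K'|^2}{3h_F^2}.\tag{3.7}$$

**Lemma 3.2** (*Frozen adjoint equations*). If $K$ is inner and $\rho_K<1$, then $\mathcal D_K(\sigma_{M,i}^K)\lesssim\rho_K$ for $i=1,2$.

*Proof.* Put $\xi=\sigma^K_{M,i}-\sigma_{M,i}$. The discrete adjoint equation and $(H_i,D^2\varphi)=0$ give

$$\ell(\sigma_{M,i}^K;\varphi)=(\xi+D^2\theta_{M,i}-H_i,D^2\varphi)-(R_{\theta_i}+\operatorname{div}\operatorname{div}\xi,\varphi).$$

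By (3.3), (3.4) and $\|\Theta_M\|_\infty\lesssim1$, one has $|\xi|+h_K^2|\operatorname{div}\operatorname{div}\xi|\lesssim\rho_K$ on $\Omega_3(K)$. The other terms are bounded by the definition of $\rho_K$. ∎

### 3.2 Rigidity of the mesh

A unit vector $t$ is a *null direction* of $B$ if $t^{\!\top}\!Bt=0$.

**Lemma 3.3** (*Rigidity*). There is $c_0>0$, and for every $\delta>0$ there is $\varepsilon(\delta)>0$, with the following property. Let $K$ be inner, $B\neq0$ symmetric, $g\ne0$ and

$$\mathcal D_K((g\cdot x)\operatorname{cof}B)\le\varepsilon(\delta)\,h_K|B||g| .$$

Then:

(a) $\det B\le-c_0|B|^2$.

(b) Each null direction of $B$ makes an angle at most $\delta$ with an edge of $K$. The neighbour $K'$ across this edge satisfies $|g\cdot(x_K-x_{K'})|\ge c_0h_K|g|$.

(c) The third vertex of each edge neighbour of $K$ lies within $\delta h_K$ of the point that completes $K$ to a parallelogram across that edge.

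*Proof.* Normalise $h_K=|B|=|g|=1$ and $x_K=0$. Suppose first that $\mathcal D_K=0$. Let $P=\Pi_0(g\cdot x)$, and call an edge *active* if $P$ jumps across it.

**Step 1 (active lines).** Let $z\in\Omega_2(K)$ be a vertex with neighbours $p_i$ in cyclic order, and let $s_i=g\cdot(p_i-z)$. The edge $[z,p_i]$ is inactive exactly when $s_{i-1}=s_{i+1}$. If all edges at $z$ were inactive, the $s_i$ would alternate in sign, with at least four sign changes. A linear function has only two. So at least two edges at $z$ are active, and by (3.7) they have null directions.

If $B$ has rank one, these two edges are opposite. If $B$ has two null directions $t_1,t_2$, then $\operatorname{cof}B:D^2$ is a multiple of $\partial_{t_1}\partial_{t_2}$. Testing with $I_M\varphi$ for smooth $\varphi$ supported near $z$ gives $\partial_{t_1}\partial_{t_2}P=0$ there, so opposite rays carry equal jumps. Thus the active edges at $z$ form one or two lines through $z$.

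Suppose there is only one line, with direction $t$. Let $p_0,\dots,p_k$, $k\ge2$, be the neighbours in one closed half-plane. If $g\cdot t\neq0$, then $s_0s_k<0$. Since $s_{i+2}=s_i$, this forces three sign changes within a half-turn, which is impossible. Hence $g\cdot t=0$, $s_2=s_0=0$ and $k=2$.

**Step 2 (two lines at every vertex).** Suppose $g\cdot t=0$ for some null direction $t$. By Step 1, the $t$-line is active at every vertex of $\Omega_2(K)$, with exactly two triangles on each side. This also holds when two lines are active: $s_2=s_0=0$ is impossible within a quadrant, so each quadrant is one triangle.

Take a vertex $z$ of $K$ and the two triangles $zp_0p_1$, $zp_1p_2$ on one side. They lie on one side of the $t$-line through $p_1$ and have no edge on it. So $p_1$ has more than two triangles on that side, a contradiction. Therefore $\det B<0$, and both lines are active at every vertex of $\Omega_2(K)$.

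**Step 3 (the lattice).** Use coordinates along $t_1,t_2$. A triangle in $\Omega_2(K)$ lies in a closed quadrant at each of its vertices. So no vertex has a coordinate strictly between those of the other two, and the triangle has two null edges. Its third edge is inactive.

Hence each triangle in $\Omega_1(K)$ is half of a parallelogram with null sides whose other diagonal is orthogonal to $g$. This fixes the ratio of the sides and the choice of the diagonal. Adjacent parallelograms share a side, so they are translates. Thus (a)–(c) hold with $\delta=0$ and with a constant $2c_0$ that depends only on the angle bound.

**Step 4 (compactness).** The normalised patches have finitely many combinatorial types, and their vertex stars do not degenerate. A sequence of counterexamples with $\mathcal D_K\to0$ would have a limit with $\mathcal D_K=0$. Steps 1–3 use only the vertex stars, so they apply to the limit and give a contradiction. ∎

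### 3.3 Reduction to steep triangles

Given $0<\kappa\le1$, call $K$ *$j$-steep* if $\rho_K<1$ and $h_K|H_j|\le\kappa|g_j|$.

**Lemma 3.4** (*Reduction*). With a constant that depends on $\kappa$,

$$M_{ij}\lesssim\mathsf E+\sum_{K\ j\text{-steep}}h_K^4|A_i|^2|g_j|^2 .$$

*Proof.* Drop the indices $i,j$. By (3.2) and (3.3), the triangles with $\rho_K=1$ contribute $\lesssim\mathsf E$. So it suffices to bound $\sum_Kq_K$, where $q_K=h_K^6|A|^2|H|^2$.

Let $q_K>0$. Choose a unit vector $t$ with $|Ht|\ge|H|/2$ and $g\cdot Ht\ge0$ such that the ray $x(s)=x_K+st$ avoids all vertices. Then $|g+sHt|\ge s|H|/2$. The ray leaves each triangle $T$ that it meets at a parameter $s_T\gtrsim h_K$. For $L\ge1$ chosen below, let $K'$ be the first triangle on the ray with

$$\text{(i) }h_{K'}\le\kappa s_{K'}/16,\qquad\text{(ii) }h_{K'}>Lh_K,\qquad\text{or (iii) }x(s_{K'})\in\partial\Omega .$$

Earlier triangles satisfy $\kappa s_T/16<h_T\le Lh_K$. So the chain from $K$ to $K'$ has boundedly many triangles, all of size $\approx h_K$, and these chains have bounded overlap. The bounds depend on $\kappa$ and $L$.

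Let $r$ be the sum of $\rho_T$ over the chain, and let $c=c(\kappa,L)>0$ be small. If $r\ge c\min\{1,|A|,|H|\}$, then (3.3) gives $q_K\lesssim h_K^2r$. These $K$ contribute $\lesssim\mathsf E$.

Otherwise $|A|$ and $|H|$ change by at most a factor two from $K$ to $K'$, and

$$|\nabla\theta_M^{K'}(x(s_{K'}))|\ge s_{K'}|H|/2-Ch_Kr\ge s_{K'}|H|/4 .$$

This excludes (iii), because $|\nabla\theta_M|\le h_{K'}\rho_{K'}$ on a boundary edge of $K'$.

In case (i), $|\nabla\theta_M(x_{K'})|\ge2h_{K'}|H|/\kappa$. So $K'$ is steep, and its term in the asserted bound dominates $q_K$ up to a constant.

In the remaining case, (ii) holds and (i) fails. Then $q_K\le16L^{-4}(h_K/h_{K'})^2q_{K'}$, and $K$ lies within distance $Ch_{K'}/\kappa$ of $K'$. The sum over all such $K$ with the same $K'$ is at most $CL^{-4}\kappa^{-2}q_{K'}$, with $C$ independent of $L$. For large $L$ this is absorbed. ∎

### 3.4 Transport along strips

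A *strip* is a sequence of triangles $K_k=\operatorname{conv}\{z_k,z_{k+1},z_{k+2}\}\in\mathcal T$ with $z_{k+3}\ne z_k$. Any one of its ordered triples determines its continuation in both directions. Write $h_k,x_k,\rho_k,\Xi_k,A_i^k$ for the quantities on $K_k$, and $g^k,H^k$ for $g_1,H_1$ on $K_k$.

**Lemma 3.5** (*Strips*). Let $\kappa$ be sufficiently small. Every $1$-steep triangle $K_0$ starts a strip $K_0,\dots,K_n$ with

$$\sum_{k=0}^nh_k\lesssim1,\qquad h_0^3|A_2^0|^2|g^0|^2\lesssim\kappa^{-2}\sum_{k=0}^nh_k^2\rho_k\Xi_k^2 .$$

*Proof.* First $\delta$ is chosen small, and then $\kappa\ll\min\{\delta,\varepsilon(\delta)\}$. The constants in this proof depend on neither. Assume $A_2^0\ne0\neq g^0$, and set

$$\beta=\frac{|A_2^0||g^0|}{\Xi_0},\qquad s_k=\sum_{l<k}h_l,\qquad\gamma_k=|g^0|+s_k|H^0|,\qquad S_k=\sum_{l\le k}\frac{\rho_l}{h_l\gamma_l}.$$

By (3.3), $\beta\lesssim\min\{1,|g^0|,|A_2^0|\}$. Put $B^k=A_1^k$ if $|A_1^0|\ge\kappa\beta$ (Case I), and $B^k=A_2^k$ otherwise (Case II). In both cases $|B^0|\gtrsim\kappa\beta$. The strip stops at the first $n$ with $S_n>\kappa^2\beta$.

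**Step 1 (rigidity applies).** Suppose that $S_k\le\kappa^2\beta$ and that, for all four $v$,

$$|g^k|\approx\gamma_k,\qquad h_k|H^k|\lesssim\kappa\gamma_k,\qquad\big|D^2v_M|_{K_k}-D^2v_M|_{K_0}\big|\lesssim\kappa^2\beta h_k .\tag{3.8}$$

Then $\rho_k\le\kappa^2\beta h_k\gamma_k$. So (3.3) gives $\rho_k<1$ and $\gamma_k\lesssim1$, and (3.5) shows that $K_k$ is inner. Moreover, $|B^k-B^0|\lesssim\kappa h_k|B^0|$. In Case II,

$$|A_1^k|\,\Xi_k\lesssim\kappa|A_2^k|\gamma_k .\tag{3.9}$$

Apply Lemma 3.2 with $i=2$ in Case I and with $i=1$ in Case II. Use (3.6) to remove the quadratic part of $\theta_{M,1}$. In Case II, also remove the term with $\theta_{M,2}$, which contributes $\lesssim h_k|A_1^k|$. The result is

$$\mathcal D_{K_k}((g^k\cdot x)\operatorname{cof}B^k)\lesssim\kappa h_k|B^k||g^k| .$$

So Lemma 3.3 applies to $K_k$, $B^k$ and $g^k$.

**Step 2 (induction hypothesis).** The estimates (3.8) hold for $k=0$. Unless $n=0$, Lemma 3.3(a) shows that $B^0$ has two uniformly transversal null directions. One of them, $t$, satisfies $|H^0t|\gtrsim|H^0|$. Choose its sign so that $g^0\cdot H^0t\ge0$.

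Write $F_l=z_{l+2}-z_l$, and label the vertices of $K_0$ so that $\angle(F_0,t)\le\delta$. Define the heights $\hat h_l=|(z_{l+1}-z_l)\cdot t^\perp|$. The hypothesis at stage $k$ is that $S_{k-1}\le\kappa^2\beta$, that $\angle(F_l,t)\le C_0\delta$ for $l\le k$, and that

$$\big|\log(\hat h_m/\hat h_l)\big|\le1+\tfrac13\log(\gamma_m/\gamma_l)\qquad(l\le m\le k).\tag{3.10}$$

Here $C_0$ depends only on the angle bound.

This hypothesis implies (3.8), as follows. Shape regularity gives $\hat h_l\approx h_l$. So for $l\le m\le k$,

$$h_l^3\gamma_l\lesssim h_m^3\gamma_m,\qquad h_l\gamma_l\lesssim h_m\gamma_m,\qquad h_m|H^0|\lesssim\kappa\gamma_m .\tag{3.11}$$

The identity $z_k+z_{k+1}-z_0-z_1=\sum_{l<k}F_l$ gives $s_k\lesssim1$ and

$$x_k-x_0=st+O(\delta s_k+h_0+h_k)\quad\text{with }s\approx s_k .$$

By the choice of $t$, therefore, $|g^0+H^0(x_k-x_0)|\approx\gamma_k$.

Step 1 at the earlier stages gives $\rho_l<1$ and $\gamma_l\lesssim1$ for $l<k$. By (3.11),

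$$\sum_{l<k}\rho_l\lesssim h_{k-1}\gamma_{k-1}S_{k-1}\lesssim\kappa^2\beta h_k .$$

This proves the third estimate in (3.8), and with (3.11) the second. Gradients are continuous at edge midpoints, so $|g^k-g^0-H^0(x_k-x_0)|\lesssim\kappa^2\beta$. This proves the first.

**Step 3 (induction step).** Let $S_k\le\kappa^2\beta$. The matrix $B^k$ has a null direction within $C\kappa\le\delta$ of $t$. The corresponding edge in Lemma 3.3(b) must be $F_k$, by the angle bound. So $\angle(F_k,t)\le2\delta$. Since $K_k$ is inner, the strip continues, and Lemma 3.3(c) gives $\angle(F_{k+1},t)\le C_0\delta$.

To recover (3.10), a summable bound for the angle is needed. Let $\tau=F_k/|F_k|$ and $a_i=\tau^{\!\top}\!A_i^k\tau$. Apply (3.7) on this edge to the polynomials from $K_k$. By Lemma 3.3(b), the difference of the means has modulus $\approx h_k\gamma_k$ for $\theta_{M,1}$. For $\theta_{M,2}$ it is $\lesssim h_k$. By Lemma 3.3(c), the squared areas differ by $\lesssim\delta h_k^4$. Lemma 3.2 therefore gives

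$$|a_1|h_k\gamma_k\lesssim\rho_k+\delta h_k^2|A_1^k||H^k|,$$

$$|a_2|h_k\gamma_k\lesssim\rho_k+h_k|a_1|+\delta h_k^2\big(|A_2^k||H^k|+|A_1^k|\Xi_k\big).$$

In Case I use the first inequality. In Case II insert the first into the second, and use (3.9) and $|A_2^k|\gamma_k\gtrsim\beta$. In both cases, (3.8) and $|B^k-B^0|\lesssim\kappa h_k|B^0|$ lead to

$$\Big|\log\frac{\hat h_{k+1}}{\hat h_k}\Big|\lesssim\angle(F_k,t)\lesssim\frac{|\tau^{\!\top}\!B^0\tau|}{|B^0|}\lesssim\frac{\rho_k}{\kappa\beta h_k\gamma_k}+\delta\,\frac{h_k|H^0|}{\gamma_k}+\delta h_k .$$

By (3.11), $h_k|H^0|/\gamma_k\lesssim\log(\gamma_{k+1}/\gamma_k)$. Summation from $l$ to $k$ gives the bound $C(\kappa+\delta)+C\delta\log(\gamma_{k+1}/\gamma_l)$. For small $\delta$, this is (3.10) at stage $k+1$.

**Step 4 (conclusion).** The mesh is finite and $s_k\lesssim1$, so the strip stops. Then (3.11) yields

$$\kappa^2\beta\,h_0^3\gamma_0\le h_0^3\gamma_0S_n\lesssim\sum_{k\le n}h_k^2\rho_k .$$

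Multiply by $\Xi_0|A_2^0|\le\Xi_0^2$, and note that $\Xi_0\approx\Xi_k$ by (3.8). ∎

**Proof of Theorem 3.1.** Fix $\delta$ and $\kappa$ as in Lemma 3.5. Consider those strips from that lemma which pass through a given ordered triple. Backward continuation is unique, so all their starting triangles lie on one of these strips. Hence the diameters $h_0$ of the starting triangles sum to $\lesssim1$.

A triangle has six orderings. Multiply the estimate of Lemma 3.5 by $h_0$ and sum over $K_0$. Then (3.2) and Lemma 3.4 give $M_{21}\lesssim\mathsf E$.

Next, every $j$-steep $K$ satisfies

$$h_K^2|A_1|^2|g_j|^2\lesssim\rho_K+h_K^2|A_2|^2G_1^2 .\tag{3.12}$$

Assume $A_1\ne0\ne g_j$ and distinguish three cases.

- If $K$ is not inner, (3.5) gives $|g_j|\lesssim h_K\rho_K$, and (3.3) gives (3.12).
- If Lemma 3.3 applies to $A_1$ and $g_j$, then $h_K^2|A_1|^2\lesssim h_K^2|\det A_1|\lesssim\rho_K$, because $R_{\psi_2}=-\det A_1$.
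- Otherwise, Lemma 3.2 and (3.6) give $\varepsilon(\delta)h_K|A_1||g_j|\lesssim\rho_K+h_K|A_2|G_1+\kappa h_K|A_1||g_j|$, and the last term is absorbed.

Lemma 3.4 and (3.12) show $M_{1j}\lesssim\mathsf E+M_{21}\lesssim\mathsf E$. With (3.1), (2.2) and Lemma 2.3, this proves the first assertion.

For the second, $D^2\Psi_M$ has mean zero. The Poincaré inequality for $BV(\Omega)\subset L^2(\Omega)$ and Lemma 2.3 give

$$\|D^2\Psi_M\|\lesssim\sum_{E\not\subset\partial\Omega}h_E|[D^2\Psi_M]_E|\lesssim N^{1/2}\mathsf E .$$

Hence $0<\|D^2\Psi\|\lesssim N^{1/2}\mathsf E$, and so $\mathsf E^{1/2}\lesssim N^{1/4}\mathsf E$. ∎

## 4 Sharpness

Let $\Omega=\omega=(-1,1)^2$, $\alpha=u_a=1$ and $u_b=2$. *Bisection meshes* are newest vertex bisection refinements of the square cut by both diagonals, with the hypotenuses as refinement edges.

**Theorem 4.1 (Optimality of the exponents).** There are data $f,\Psi_d$, smooth in $\Omega$, for which the control problem has a unique global minimiser. It is regular, and the second derivative of the reduced cost is coercive there. On every shape-regular mesh used below, exactly one discrete solution lies near it. There are three sequences of meshes with $\max h\to0$ and $\mathsf E_0\to0$ along which this discrete solution satisfies the following.

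(a) On uniformly shape-regular meshes, $\mu_{\rm av}/\mathsf E^s\to\infty$ for every $s>1/2$, and $\mu_{\rm av}/(N^p\mathsf E)\to\infty$ for every $p<1/4$.

(b) On bisection meshes, both limits in (a) hold with $\mu$ in place of $\mu_{\rm av}$.

(c) On bisection meshes, $\mu_{\rm av}/\mathsf E_0^s\to\infty$ for every $s>3/4$.

By (2.2), statements (a) and (c) hold for $\mu$ as well.

### 4.1 The exact solution

Define

$$(p_m,l_m)=(\tfrac12x_1x_2,\ x_2)\ \text{ for even }m,\qquad(p_m,l_m)=(-\tfrac12x_2^2,\ x_1)\ \text{ for odd }m .$$

The second state equation has no source, so $\psi_2$ must be shaped through $\psi_1$. The next lemma does this and is proved in the Appendix.

**Lemma 4.2** (*Almost quadratic discs*). There are dyadic numbers $r_m\to0$, $m\ge2$, and functions $\hat\psi_1,\hat\theta_1,\hat\theta_2\in C_c^\infty(\Omega)$ and $\hat\psi_2\in V$ with $\Delta^2\hat\psi_2=-\det D^2\hat\psi_1$, such that the following holds. With $\epsilon_m=r_m^{m/2-2}$, on the disc $D_m$ with centre $(4r_m,0)$ and radius $r_m$,

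$$\hat\psi_1=\epsilon_mp_m,\quad\hat\theta_1=\epsilon_ml_m,\quad\hat\theta_2=x_2,\quad|D^k(\hat\psi_2-\tfrac12x_1x_2)|\le r_m^{m-5}\quad(k=2,3,4).$$

For a small fixed $c_*>0$, set

$$\Psi=(c_*\hat\psi_1,c_*^2\hat\psi_2),\qquad\Theta=(c_*\hat\theta_1,c_*^2\hat\theta_2),\qquad u=1,$$

and define $f$ and $\Psi_d$ by the equations in (2.1). The variational inequality holds because $\theta_1+1>0$. The functions $f+1$, $\Psi_d-\Psi$ and $\sigma_i$ are smooth with compact support. Since $\Omega$ is convex, $\psi_2\in H^3(\Omega)$ [2].

An admissible pair $(\tilde\Psi,\tilde u)$ with no larger cost satisfies

$$\|\tilde u-1\|^2\le\|\tilde u\|^2-\|1\|^2\le\|\Psi-\Psi_d\|^2\lesssim c_*^2 .$$

For controls in this ball, the energy identity gives $\|D^2\tilde\Psi\|\lesssim\|f+\tilde u\|\lesssim c_*$. So the state is unique and regular, and its adjoint is $O(c_*)$. The second derivative of the reduced cost is then at least $1-Cc_*$ on the ball. Hence $(\Psi,1)$ is the unique global minimiser.

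On $D_m$, Lemma 4.2 gives

$$|\nabla(\sigma_1-\sigma^*)|+|\nabla\sigma_2|\lesssim r_m^{m-5},\qquad\operatorname{div}\operatorname{div}\sigma_i=0,\qquad\Psi_d=\Psi,\tag{4.1}$$

where

$$\sigma^*=0\ \text{ for even }m,\qquad\sigma^*=c_*^3\epsilon_m\operatorname{cof}\operatorname{sym}(x\otimes e_2)\ \text{ for odd }m .$$

For odd $m$, $\operatorname{div}\sigma^*=-c_*^3\epsilon_me_2/2$, so the averages detect $\sigma^*$.

**Lemma 4.3** (*Error bound*). Let $c_*$ be small in terms of the angle bound. Then there is exactly one discrete solution near $(\Psi,\Theta,1)$. For every $\zeta\in L^2$ with $\operatorname{div}\operatorname{div}\zeta=0$, it satisfies

$$e\lesssim\sum_v\big(\|hD^3v\|+\|h^2\Delta^2v\|\big)+\|(1-\Pi_0)\sigma_1-\zeta\|+\|h\nabla\sigma_2\|+\sum_i\|h^2\operatorname{div}\operatorname{div}\sigma_i\| .$$

*Proof.* By Lemma 2.1(b), the discrete trilinear form is uniformly bounded. For $u_h=1$, the contraction principle gives a unique small discrete state and adjoint, both $O(c_*)$. Whenever $\|\theta_{M,1}\|_\infty<1$, the discrete variational inequality is equivalent to $u_h=1$. This proves existence and local uniqueness.

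For $\varphi\in V_M$, subtraction of the equations gives

$$(D^2(\psi_i-\psi_{M,i}),D^2\varphi)=\ell(D^2\psi_i;\varphi)+O\big(c_*\|D^2(\Psi-\Psi_M)\|\,\|D^2\varphi\|\big),$$

$$(D^2(\theta_i-\theta_{M,i}),D^2\varphi)=\ell(D^2\theta_i-\sigma_i;\varphi)+(\sigma_i-\sigma_{M,i},D^2\varphi)+(\psi_i-\psi_{M,i},\varphi).$$

Here $\|\sigma_i-\sigma_{M,i}\|\lesssim c_*e$. Take $\varphi=I_Mv-v_M$, first for the state and then for the adjoint. Lemmas 2.1(a) and 2.2 and absorption of the terms with $c_*$ conclude the proof. ∎

### 4.2 The meshes

Fix $m$. Write $r=r_m$, $D=D_m$ and $d(x)=\operatorname{dist}(x,\mathbb R^2\setminus D)$. The rows of $\operatorname{cof}D^2\varphi$ are divergence free. So for every Lipschitz function $y$, the field

$$\zeta=c_*^3\epsilon_m\operatorname{cof}\operatorname{sym}(\nabla y\otimes e_2)\tag{4.2}$$

satisfies $\operatorname{div}\operatorname{div}\zeta=0$. Thus $\sigma^*$ causes little error on a mesh for which $x-\Pi_0x$ is close to a gradient. The next lemma shows that this is compatible with arbitrarily strong grading.

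**Lemma 4.4** (*Circle pattern meshes*). For every dyadic $\lambda\ll r$ there is a triangulation of $\Omega$ with a universal angle bound and $h\approx\lambda+d$, and a Lipschitz function $y$, such that $|x-\Pi_0x-\nabla y|\lesssim\lambda$ in $\Omega$.

*Proof.* **Step 1 (an infinite triangulation of $D$).** View $D$ as the Poincaré disc. Tile it by equilateral hyperbolic triangles, seven at each vertex, with side length $l$. Around each vertex $a$, draw the circle of hyperbolic radius $\varrho$, where $\cosh^2\varrho=\cosh l$. Neighbouring circles meet at right angles. Their Euclidean centres and radii therefore satisfy

$$|z_a-z_b|^2=R_a^2+R_b^2,\qquad R_a\approx R_b\approx d(z_a).$$

For a tile $abc$, it follows that $(z_b-z_a)\cdot(z_c-z_a)=R_a^2$. So the Euclidean triangles $z_az_bz_c$ are acute and uniformly shape regular, with diameter $\approx d$.

These *pattern triangles* triangulate $D$. Indeed, move $a$ to the centre of $D$ along a path of Möbius maps. The seven signed angles at $z_a$ vary continuously, never vanish, and have a sum in $2\pi\mathbb Z$. At the end each equals $2\pi/7$. So the natural map from the tiling to $D$ is a local homeomorphism. It moves points by a bounded hyperbolic distance, hence is proper. It is therefore a covering, and so a homeomorphism.

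**Step 2 (the potential).** On the pattern triangle $K=z_az_bz_c$, set

$$y=\tfrac12|x-x_K|^2-\tfrac1{18}(R_a^2+R_b^2+R_c^2).$$

Since $9|z_a-x_K|^2=4R_a^2+R_b^2+R_c^2$, the value $y(z_a)=R_a^2/6$ does not depend on $K$. As $y-|x|^2/2$ is piecewise affine, $y$ is continuous. Moreover, $\nabla y=x-x_K$, $|\nabla y|\lesssim d$ and $|y|\lesssim d^2$. Extend $y$ by zero outside $D$.

**Step 3 (truncation).** Let $X$ consist of the $z_a$ with $d(z_a)\ge\lambda$ and the points of $\lambda\mathbb Z^2\setminus D$. Take a Delaunay triangulation of $X$. It resolves $\partial\Omega$, because the lattice squares away from $D$ are Delaunay cells. Distinct $z,z'\in X$ satisfy $|z-z'|\gtrsim\lambda+d(z)$.

Consider an open disc that is free of $X$, with centre $o$, radius $R\ge4\lambda$ and $z\in X$ on its boundary. Then $d(o)>R/2$, since otherwise it contains a disc of radius $R/4$ outside $D$. The concentric disc of radius $\min\{R,d(o)-\lambda\}\ge R/4$ lies in $\{d>\lambda\}$. It contains no $z_a$, so its hyperbolic radius is bounded. It also has a boundary point with $d\le\lambda+d(z)$. Hence $R\lesssim\lambda+d(z)$.

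So every circumradius is bounded by a multiple of the shortest edge. This gives the angle bound and $h\approx\lambda+d$.

An acute triangulation is strictly locally Delaunay. By Delaunay's lemma [7], the closed circumdisc of a pattern triangle contains no further $z_a$. It therefore lies in $D$, since otherwise it would contain arbitrarily large hyperbolic discs. So every pattern triangle with vertices in $X$ belongs to the mesh.

These triangles cover $\{d\ge C\lambda\}$, and $x-\Pi_0x=\nabla y$ on them. Elsewhere both sides are $O(\lambda)$. ∎

**Lemma 4.5** (*Bisection meshes*). Let $\lambda\ll\bar h\le cr$ with a small constant $c$. There is a bisection mesh with $\lambda\lesssim h\lesssim\bar h$, with $h\lesssim\lambda$ on the triangles not contained in $D$, and with $h\approx\bar h$ on $\{d\ge r/2\}$. There is a Lipschitz function $y$ with $\|x-\Pi_0x-\nabla y\|\lesssim\bar h^{3/2}+\lambda$.

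*Proof.* Start from a uniform refinement of size $\approx\bar h$. Repeatedly bisect the triangles that are not contained in $D$ and have diameter above $\lambda$, and restore conformity. Each new triangle $T$ lies within $Ch_T$ of a marked one [11, Section 5]. So the mesh remains uniform on $\{d\ge C\bar h\}$.

There, neighbouring triangles are mirror images, so $\frac12|x-\Pi_0x|^2$ is continuous. Let $y$ be its product with a cut-off that rises linearly in $d$ from $0$ to $1$ on $C\bar h\le d\le(C+1)\bar h$. Then $x-\Pi_0x-\nabla y$ is $O(\bar h)$ on a layer of area $\lesssim\bar h$, and $O(\lambda)$ elsewhere. ∎

**Proof of Theorem 4.1.** Let $m\to\infty$ with the following choices.

| Part | $m$ | Mesh | $\bar h$ | $\lambda$ |
|---|---|---|---|---|
| (a) | odd | Lemma 4.4 | $r$ | $r^m$ |
| (b) | even | Lemma 4.5 | $cr$ | $r^m$ |
| (c) | odd | Lemma 4.5 | $r^m$ | $r^{2m}$ |

Put $\Lambda=\bar h\,r^{m-5}$. In all cases $\lambda\lesssim\Lambda$. All constants below are independent of $m$.

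**Step 1 (the error).** Apply Lemma 4.3, with $\zeta=0$ in (b) and with (4.2) in (a) and (c). The triangles not contained in $\overline D$ have $h\lesssim\lambda$. On the others, Lemma 4.2 and (4.1) apply. Hence

$$\|h\nabla(\sigma_1-\sigma^*)\|\lesssim\Lambda,\qquad e\lesssim\Lambda+\|(1-\Pi_0)\sigma^*-\zeta\| .$$

The last norm is $\lesssim\lambda$ in (a) and zero in (b). In (c) it is $\lesssim\epsilon_m\bar h^{3/2}+\lambda\lesssim\Lambda$.

On $D$, the function $f$ is constant up to $O(r^{m-5})$, and $\Psi_d=\Psi$ is quadratic up to $O(r^{m-5})$. Therefore

$$\mathsf E\lesssim\Lambda,\qquad\mathsf E_0\lesssim\Lambda+\bar h^3 .$$

In (c), $\bar h^3\le\Lambda$.

**Step 2 (the estimators).** Step 1 gives

$$\|(1-\Pi_0)(\sigma_{M,1}-\sigma^*)\|\lesssim\|\sigma_{M,1}-\sigma_1\|+\|h\nabla(\sigma_1-\sigma^*)\|\lesssim\Lambda .$$

Every triangle has an edge with $|\nu\cdot e_2|\gtrsim1$, and $\sum_{K\subset\overline D}h_K^4\gtrsim\bar h^2r^2$. In (a) and (c), inverse estimates and $\operatorname{div}\sigma^*=-c_*^3\epsilon_me_2/2$ therefore give

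$$\mu_{\rm av}\ge c\,\epsilon_m\bar hr-C\Lambda .$$

In (b), compare $\theta_{M,1}D^2\psi_{M,2}$ with $c_*^3\epsilon_mx_2D^2(x_1x_2/2)$ on the triangles in $\overline D$ in the same way. This gives the same lower bound for $\mu$. For large $m$, the relevant term is thus $\gtrsim\bar h\,r^{m/2-1}$.

**Step 3 (the exponents).** In (a) and (b), this term is $\gtrsim r^{m/2}$, while $\mathsf E\lesssim r^{m-4}$ and $N\lesssim r^{-2m}$. The two quotients are bounded below by multiples of $r^{m/2-s(m-4)}$ and $r^{4-m/2+2mp}$. They diverge for $s>1/2$ and $p<1/4$.

In (c), $\mu_{\rm av}\gtrsim r^{3m/2-1}$ and $\mathsf E_0\lesssim r^{2m-5}$. The quotient diverges for $s>3/4$. ∎

**Remark 4.1.** The best exponent is not determined here for $\eta_{\rm av}$ on bisection meshes, or for either estimator with $\mathsf E_0$ in place of $\mathsf E$. Theorems 3.1 and 4.1 place it in $[1/2,3/4]$. The meshes above are constructed directly, and no claim is made that the adaptive algorithm of [1] generates them.

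## Appendix

For $b\in V$, let $S(b)\in V$ solve $\Delta^2S(b)=-\det D^2b$. The map $S$ is homogeneous of degree two and additive for disjoint supports, and $\|D^2S(b)\|\lesssim\|D^2b\|^2$.

Let $\Gamma=|x|^2\log|x|/(8\pi)$. For $\phi\in C_c^\infty(\mathbb R^2)$ and small $r>0$, set

$$S_r(\phi)(x)=S(\phi(\cdot/r))(rx),\qquad S_0(\phi)=-\Gamma*\det D^2\phi .$$

Integration by parts gives

$$\int w\det D^2\phi\,dx=-\tfrac12\int\operatorname{cof}D^2w:\nabla\phi\otimes\nabla\phi\,dx .\tag{A.1}$$

Let $T_m$ take the Taylor terms of degrees $2,\dots,m$ at the origin. Let $\mathcal H_m$ be the space of biharmonic polynomials that contain only these degrees.

**Lemma A.1** (*Prescribed Taylor polynomials*).

(a) $D^2S_r(\phi)\to D^2S_0(\phi)$ in $C^\infty_{\rm loc}(\mathbb R^2)$ as $r\to0$.

(b) For each $m\ge2$ there are finitely many $\phi_i\in C_c^\infty(\{1<|x|<2\})$ with disjoint supports and the following property. For all small $r$, every $p\in\mathcal H_m$ equals $\sum_ic_iT_mS_r(\phi_i)$ with $0\le c_i\le C_m|p|$.

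*Proof.* (a) Let $b=\phi(\cdot/r)$. The norm $\|\nabla b\|$ does not depend on $r$. By (A.1), $S_0(b)$ is therefore bounded in $C^2$ near $\partial\Omega$, uniformly in $r$. So the biharmonic function $S(b)-S_0(b)$ is bounded in $H^2(\Omega)$, and hence in every $C^k$ near the origin. After rescaling, its derivatives of order at least two tend to zero. Finally, $S_0(b)(rx)-S_0(\phi)(x)$ is constant by (A.1).

(b) Let $L\ne0$ be a linear functional on $\mathcal H_m$, and put $w(z)=L(T_m\Gamma(\cdot-z))$. Then $D^2w$ has a negative eigenvalue somewhere in the annulus.

To see this, note that $\Delta w$ is a combination of derivatives of $\log|z|$ of order at least two. So it has mean zero on circles about the origin. If $D^2w\ge0$ in the annulus, then $w$ is affine there. Take a cut-off $\chi$ that equals one near $\{|z|\le1\}$ and is supported in $\{|z|<2\}$. The identity $\chi p=\Gamma*\Delta^2(\chi p)$ then gives $L(p)=\int w\,\Delta^2(\chi p)\,dz=0$ for all $p\in\mathcal H_m$, a contradiction.

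By (A.1), $T_mS_0(\phi((\cdot-z)/t))$ converges as $t\to0$ to an element $Y(z,\phi)\in\mathcal H_m$. It is continuous in $z$, and

$$L(Y(z,\phi))=\tfrac12\operatorname{cof}D^2w(z):\int\nabla\phi\otimes\nabla\phi\,dx .$$

The integral can be any positive definite matrix. So every $L\ne0$ is negative on some $Y(z,\phi)$. By compactness of the unit sphere, finitely many of these vectors suffice for all $L$. Equivalently, their convex hull contains a ball about the origin.

This property is stable under small perturbations. Make the points $z$ distinct, fix $t$ small, and apply (a). ∎

**Proof of Lemma 4.2.** Let $\chi$ be supported in the open disc of radius $2$ about $(4,0)$ and equal one near the concentric closed unit disc. Functions

$$b_m=r_m^{m/2}\Big(\chi p_m+\sum_i\sqrt{c_i}\,\phi_i\Big)(\cdot/r_m),\qquad m\ge2,$$

with $\phi_i$ from Lemma A.1(b), are constructed inductively so that

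$$w_m:=\sum_{k\le m}S(b_k)-\tfrac12x_1x_2\quad\text{satisfies}\quad T_mw_m=0 .$$

The radii are dyadic, with $r_2\le1/16$ and $r_m\le r_{m-1}/16$. So the supports of the $b_m$ are disjoint and lie in $\{0<|x|<1/2\}$.

Start with $w_1=-x_1x_2/2$. At step $m$, the function $w_{m-1}$ is biharmonic near the origin, and $T_mw_{m-1}$ is homogeneous of degree $m$. With $r=r_m$,

$$r^{-m}w_m(rx)=r^{-m}w_{m-1}(rx)+S_r(\chi p_m)(x)+\sum_ic_iS_r(\phi_i)(x).$$

By Lemma A.1(a), $T_m$ of the first two terms stays bounded as $r\to0$. Lemma A.1(b) gives bounded $c_i\ge0$ with $T_mw_m=0$. The same formula shows $|D^kw_m|\le C_mr^{m-k}$ on $D_m$ for $k=2,3,4$. Also $\|D^2S(b_m)\|\le C_mr^{m-2}$, and $S(b_m)$ is biharmonic near $\overline{D_n}$ for $n<m$.

Hence $r_m$ can be chosen so small that:

- $C_m+1\le1/r_m$;
- $\|S(b_m)\|_{C^4(D_n)}\le2^{-m}r_n^n$ for $2\le n<m$;
- the derivatives of $b_m$ and of $\epsilon_m\chi(\cdot/r_m)l_m$ of order at most $m/2-2$ are bounded by $2^{-m}$.

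Then $\hat\psi_1=\sum_mb_m$ and $\hat\theta_1=\sum_m\epsilon_m\chi(\cdot/r_m)l_m$ belong to $C_c^\infty(\Omega)$. The function $\hat\psi_2=S(\hat\psi_1)=\sum_mS(b_m)$ satisfies the asserted bounds. Finally, take any $\hat\theta_2\in C_c^\infty(\Omega)$ that equals $x_2$ on $\{|x|\le1/2\}$. ∎
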